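# Model Checking of Continuous-Time Markov Chains Against a Fixed Timed Automaton Can Be PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the cost of approximating the probability that a finite continuous-time Markov chain (CTMC) is accepted by a deterministic timed automaton (DTA) with finite acceptance. The DTA is *fixed*, and the only input is the CTMC, with rates written in binary. We construct one DTA, with three clocks and no constant other than 1, for which it is PSPACE-complete to distinguish probability at least 2/3 from probability at most 1/3. For one DTA with four clocks, this holds already on CTMCs with two states. Every fixed $k$-clock DTA can be checked in time $(n\lambda)^{O(k)}$, where $n$ is the size of the CTMC and $\lambda\ge1$ bounds its exit rates. Under the Exponential Time Hypothesis, the exponent of $\lambda$ must grow linearly with $k$. With a single clock, time polynomial in $n$ suffices. Whether polynomial time suffices for every fixed two-clock DTA is left open.

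## 1. Introduction

In probabilistic model checking the model is usually large and the specification small. Algorithms are therefore judged first by their cost in the model. For untimed linear-time properties of Markov chains, this cost is polynomial once the property is fixed [CY95].

Chen, Han, Katoen and Mereacre [CHKM11] studied the real-time analogue: the probability $\Pr(\mathcal C\models\mathcal A)$ that a path of a CTMC $\mathcal C$ is accepted by a DTA $\mathcal A$. They characterized it by integral equations over a region graph, and showed that the graph alone determines whether it is 0 or 1. For one clock they reduced the equations to transient analysis and linear algebra. For a fixed single-clock DTA, their operation count is $O(|S|\lambda+|S|^3)$, where $S$ is the state space and $\lambda$ the largest exit rate. They also pointed out that this reduction breaks down when a second clock is added.

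This paper asks how much of their bound survives with more clocks, whichever algorithm is used. There is some reason for optimism. For a fixed DTA, the region graph has $O(|S|)$ vertices and the integral equations have fixed dimension. However, a DTA that observes a fast CTMC can do arithmetic of which the region graph shows nothing.

**Example 1.1.** Let events arrive at rate $\lambda$. Reset clock $z$ at the first event at which $z>1$, and clock $x$ at the second event at which $x>1$. Their mean periods are $1+1/\lambda$ and $1+2/\lambda$. After $\lambda/2$ periods, the resets of $x$ trail those of $z$ by $1/2$, with standard deviation $O(\lambda^{-1/2})$. Thus the offset between two clocks is an analogue register with $\Omega(\log\lambda)$ reliable bits, and the DTA controls the speed at which it changes.

Starting from this observation, we prove the following for DTA with finite acceptance and CTMCs given in binary.

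1. There is a fixed three-clock DTA for which distinguishing $\Pr(\mathcal C\models\mathcal A)\ge2/3$ from $\Pr(\mathcal C\models\mathcal A)\le1/3$ is PSPACE-hard (Theorem 4.2).
2. Assume the Exponential Time Hypothesis (ETH). There is $\varepsilon>0$ such that, for every $k\ge3$, some fixed $k$-clock DTA cannot be checked in time $\mathrm{poly}(n)\cdot\lambda^{\varepsilon k}$, where $n$ is the size of $\mathcal C$ (Theorem 4.3). So no fixed power of $\lambda$ can replace the linear dependence in [CHKM11].
3. For a fixed four-clock DTA, the problem is PSPACE-hard on *two-state* CTMCs, and it unconditionally has no deterministic sublinear-space algorithm (Theorem 4.4). All these instances have the same region graph and differ only in two numbers.
4. The PSPACE bounds, and the order of the exponent in (2), are tight. Every fixed $k$-clock DTA can be checked in polynomial space, and in time $(n\lambda)^{O(k)}$ (Theorem 5.1). For one clock, polynomial time suffices (Proposition 5.4).

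### Related work

Single-clock DTA specifications for CTMCs go back to Donatelli, Haddad and Sproston [DHS09]. For several clocks, approximation schemes were given by Brázdil et al. [BKK+11], Fu [Fu13], and Feng et al. [FKL+18].

Reachability in timed automata is PSPACE-hard [AD94], even with three clocks [CY92] or two [FJ15]. Model checking two-clock probabilistic timed automata is EXPTIME-hard [JLS08]. All these reductions encode the instance in the timed automaton and make its region graph exponentially large. That is impossible when the automaton is fixed. Indeed, the qualitative problems of [CHKM11] then take polynomial time. We know of no published hardness result of this kind for a fixed DTA.

Several ingredients are borrowed. Storing numbers in offsets of periodically reset clocks, and multiplying them by means of different speeds, comes from undecidability proofs for hybrid automata [ACH+95, HKPV98]. There the different speeds belong to the model, whereas we extract them from the randomness of the CTMC. Puri [Pur00] observed that small timing errors can accumulate along cycles. We also use the counter automata of Fearnley and Jurdziński [FJ15], the stack encoding of Siegelmann and Sontag [SS95], and a competition between rare events in the manner of Freivalds [Fre81].

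### Organization of the paper

Section 2 fixes the models and the problem. Section 3 implements registers in a DTA. Section 4 contains the lower bounds, which are the main results. Section 5 supplies the upper bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Continuous-time Markov chains

A CTMC $\mathcal C$ has a finite set $S$ of states labelled by letters, an initial distribution, a stochastic matrix $\mathbf P$, and exit rates $E(s)$. It stays in $s$ for an exponential time of rate $E(s)$ and then jumps according to $\mathbf P$. Self-loops count as jumps. All numbers are rational and written in binary. We write $\|\mathcal C\|$ for the size of this description, and $\lambda_{\mathcal C}$ for the least positive integer that bounds all exit rates.

We often describe a CTMC by *modes* and *events*. An event has a source mode, a letter, a positive rate and a target mode, and the events of the current mode compete as usual. To obtain a CTMC as above, let the state be the next event to occur. Its label is its letter, and its exit rate is the total rate of its source mode. The next state is drawn from the events of the target mode in proportion to their rates. The first state is drawn likewise from the initial mode.

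### 2.2. Deterministic timed automata

We use the DTA of [CHKM11]. A DTA has finitely many locations and clocks, and the clocks start at 0. Each edge carries a letter, a guard, and a set of clocks to reset. Guards are conjunctions of comparisons of clocks with natural numbers. Edges with the same source and letter have disjoint guards.

Whenever the CTMC jumps, the DTA reads the label of the state being left and takes the enabled edge. If there is none, it rejects. It cannot move at any other time. A path is accepted if an accepting location is reached.

### 2.3. The problem

**Definition 2.1.** For a DTA $\mathcal A$, the problem $\mathrm{Gap}(\mathcal A)$ is the following. Given a CTMC $\mathcal C$ for which $\Pr(\mathcal C\models\mathcal A)$ is either at least $2/3$ or at most $1/3$, decide which is the case.

Hardness refers to polynomial-time many-one reductions that respect this promise. We use ETH in the following form [IPZ01]: for some $c>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in deterministic time $O(2^{cm})$.

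## 3. Computing with Clock Offsets

We first isolate a property that a fast Poisson process has with overwhelming probability. Given this property, the analysis of the registers is deterministic.

Throughout Sections 3 and 4, $\lambda$ exceeds a sufficiently large absolute constant, $\theta\in[1/4,1]$, and
$$\delta=\lambda^{-1/4},\qquad H=\lambda^{5/4}.$$
The constants in $O(\delta)$ are absolute.

### 3.1. Regular streams

A *$(\lambda,\theta)$-stream* is a Poisson process of rate $\lambda$ whose points, called *ticks*, are independently labelled $\mathsf a$ with probability $\theta$ and $\mathsf b$ otherwise.

A *pattern* is a pair $w=(u,v)$ of natural numbers with $1\le u+v\le5$. Its *weight* is $|w|=u+v/\theta\in[1,20]$. Starting just after time $t+1$, wait for $u$ ticks and then for $v$ further ticks labelled $\mathsf a$. Let $f_w(t)$ be the time at which this wait ends. The function $f_w$ is nondecreasing.

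**Definition 3.1 (Regular stream).** A stream is *regular* if, for all patterns $w$, all $t\in[0,H]$ and all integers $1\le j\le H$, the $j$-th iterate of $f_w$ satisfies
$$\bigl|f_w^j(t)-t-j-j|w|/\lambda\bigr|\le\delta. \tag{1}$$

**Lemma 3.2.** A $(\lambda,\theta)$-stream is regular with probability at least $1-\exp(-\lambda^{1/5})$.

*Proof.* Fix $w,t,j$. By the strong Markov property, $\lambda(f_w^j(t)-t-j)$ is a sum of at most $5H$ independent exponential variables. Each has mean at most 4, and the total mean is $j|w|$. For such a variable $Y$ with mean $a$, and for $|\sigma|\le1/8$,
$$\mathbb E\,e^{\sigma(Y-a)}=\frac{e^{-\sigma a}}{1-\sigma a}\le e^{16\sigma^2}.$$
Chernoff's bound with $\sigma=\pm\lambda^{-1/2}/320$ shows that the left side of (1) exceeds $\delta/2$ with probability at most $2\exp(-\lambda^{1/4}/1280)$.

Take a union bound over $w$, $j$ and the multiples $t$ of $\delta/2$ in $[0,H+1]$. The number of cases is polynomial in $\lambda$. If none of them fails, monotonicity of $f_w^j$ gives (1) for all $t\in[0,H]$. ∎

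### 3.2. Registers

A clock that is reset at time $t$ *runs a lap with pattern $w$* if its next reset is at time $f_w(t)$. A DTA can arrange this. It keeps $w$ and the progress made in its location, and counts only ticks at which the clock exceeds 1. The pattern is chosen when the lap begins. Several clocks can run laps concurrently on the same ticks. We call $(1,0)$ the *idle* pattern.

We use clocks $z,x_1,\dots,x_r$, which run one lap after another, and an auxiliary clock $y$. Each running clock $x$ has an integer *lap count* $N_x$, which is incremented when $x$ completes a lap. On each tick, all counts are updated before any are compared. The location stores only the differences $N_z-N_x$. If one of them leaves $[-10,10]$, the DTA *aborts*.

**Definition 3.3 (Lags and registers).** Let $\eta_x(t)$ be the value of clock $x$ at time $t$. The *lag* of $x$ and the *$i$-th register* are
$$\Lambda_x(t)=t-N_x(t)-\eta_x(t),\qquad g_i=\Lambda_{x_i}-\Lambda_z.$$

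The lag is constant during a lap. At the end of the lap, it increases by the length of the lap minus 1.

**Lemma 3.4.** On a regular stream the following hold up to time $H$.

(a) Every lap has length at most $1+2\delta$.

(b) Suppose that all laps of $x$ that begin in $(t_0,t_1)$ use pattern $w$, and that $N_x$ changes only through completed laps. Then
$$\Lambda_x(t_1)-\Lambda_x(t_0)=|w|(t_1-t_0)/\lambda+O(\delta).$$

(c) Let $c$ be an integer and $x'$ a running clock. At a reset of $x$, if $N_x-N_{x'}>c$ then $\Lambda_{x'}-\Lambda_x\ge c-2\delta$. Otherwise $\Lambda_{x'}-\Lambda_x\le c$.

*Proof.* Part (a) is (1) with $j=1$.

For (b), let $j$ be the number of complete laps inside $(t_0,t_1)$. By (1), they contribute $j|w|/\lambda+O(\delta)$ to the lag. At most two other laps contribute, each by at most $2\delta$. Also $t_1-t_0=j+O(H/\lambda)$, and $H/\lambda^2\le\delta$.

For (c), at a reset of $x$ we have $\Lambda_{x'}-\Lambda_x=N_x-N_{x'}-\eta_{x'}$, where $0\le\eta_{x'}\le1+2\delta$. ∎

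### 3.3. Instructions

The DTA is *at rest* at a moment when $z$ is reset and $z,x_1,\dots,x_r$ are all running idle laps. It is initialized at rest by resetting all clocks and putting $N_z-N_{x_i}=1$, so that every register equals 1. By Lemma 3.4(b), a period of idling changes each register by only $O(\delta)$ on a regular stream, up to time $H$.

There are three instructions. Each begins and ends at rest.

- **Add** an integer $c$ to $g_i$. Subtract $c$ from $N_{x_i}$. This is exact and takes no time.
- **Test** whether $g_i>c$, for an integer $c$. Answer yes if $N_z-N_{x_i}>c$. This takes no time. By Lemma 3.4(c), it is correct whenever $|g_i-c|>2\delta$.
- **Multiply** $g_i$ by $|w'|/|w|$, where $w$, $w'$ and $w+w'$ are patterns. Reset $y$ and set $N_y:=N_z$. From now on, new laps of $y$ use $w+w'$, new laps of $x_i$ use $w'$, and all other new laps use $w$. As soon as $y$ completes a lap with $N_y\le N_{x_i}$, stop using $y$ and let all new laps be idle. The instruction ends at the next moment of rest.

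In a multiplication, $y$ starts with the lag of $z$ and catches up with that of $x_i$. The time needed is proportional to $g_i$, and during that time $g_i$ changes at a constant speed.

**Lemma 3.5.** Let a multiplication of $g_i$ by $\rho=|w'|/|w|$ start at a time $t_0\le H-6\lambda$ on a regular stream. Suppose that all registers, and also $\rho g_i$, lie in $[0,5]$. Then it ends within $6\lambda$ time units without aborting. It replaces $g_i$ by $\rho g_i+O(\delta)$ and changes every other register by $O(\delta)$.

*Proof.* Let $g$ be the initial value of $g_i$, and let $t_1$ be the time at which $y$ is stopped. Ignore aborts for the moment. By Lemma 3.4(b), for $t_0\le t\le\min(t_1,H)$,
$$\Lambda_{x_i}(t)-\Lambda_y(t)=g-|w|(t-t_0)/\lambda+O(\delta). \tag{2}$$
At every reset of $y$ before $t_1$, the left side is at least $-2\delta$. This follows from $g\ge0$ at $t_0$, and from Lemma 3.4(c) afterwards. Laps are shorter than 2, so $t_1$ exists and $|w|(t_1-t_0)/\lambda\le g+O(\delta)$. At $t_1$ the left side of (2) is at most 0. Hence
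$$(t_1-t_0)/\lambda=g/|w|+O(\delta).$$
By Lemma 3.4(b), register $i$ now equals
$$g+(|w'|-|w|)\,g/|w|+O(\delta)=\rho g+O(\delta),$$
and the other registers have changed by $O(\delta)$. Rest is reached within four more time units, during which every lag changes by $O(\delta)$. The total time is at most $(5+O(\delta))\lambda+4\le6\lambda$.

Up to $O(\delta)$, the register $g_i$ moves linearly from $g$ to $\rho g$, and $\Lambda_y-\Lambda_z$ moves linearly from 0 to $\rho g$. Each $N_z-N_x$ is within 2 of $\Lambda_x-\Lambda_z$. So no abort occurs. ∎

We need the factors $4$, $1/4$, $1/3$, $\theta$ and $2\theta$. The first three use patterns of the form $(u,0)$. The last two use $w=(0,1)$, with $w'=(1,0)$ or $w'=(2,0)$. Note that the DTA depends on neither $\lambda$ nor $\theta$, and that it compares clocks only with 1.

## 4. Lower Bounds for Fixed DTA Specifications

We give two reductions. In the first, the CTMC proposes a computation and the DTA checks it, so that one register is enough. In the second, the DTA computes on its own with two registers, and the CTMC only supplies the input.

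### 4.1. Three or more clocks

A *bounded counter system* has $r$ counters, a bound $b\ge1$, and a finite directed graph with an initial vertex. Each edge $e$ adds an integer $c_e$ to a counter $i_e$. Some edges are *final*. A *run* is a path from the initial vertex along which all counters, initially 0, stay in $[0,b]$. It is *successful* if its last edge is final. Numbers are written in binary.

**Proposition 4.1.** For every $r\ge1$ there is a DTA $\mathcal A_r$, with $r+2$ clocks and only the constant 1, that has the following property. Given a system with $r$ counters, bound $b$ and $m\ge1$ edges, and given $T\ge1$ in binary, one can construct in polynomial time a CTMC $\mathcal C$ such that:

1. $\lambda_{\mathcal C}=O_r\bigl((bmT)^8\bigr)$;
2. if there is a successful run with at most $T$ edges, then $\Pr(\mathcal C\models\mathcal A_r)\ge2/3$;
3. if there is no successful run, then $\Pr(\mathcal C\models\mathcal A_r)\le1/3$.

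*Proof.* Delete the edges with $|c_e|>b$ and double the remaining weights. Prefix a path of $r$ edges that adds 1 to each counter, and increase $m$ and $T$ by $r$. Put $B=2b+2$. Now every update leaves an odd value $v$ in the updated counter, and the update is legal exactly if $0<v<B$. We will represent $v$ by the register value $2^{v/B}$.

For a large absolute integer constant $K$, let
$$J=KBmT,\qquad\lambda=J^8,\qquad\mu=15mT+3.$$
For each edge $e$, compute a rational $\theta_e\in[1/4,1)$ with $O(\log\lambda)$ bits such that $|2\theta_e-2^{c_e/B}|\le\delta$.

**The CTMC.** There is an initial mode and one mode for each edge. The only event of the initial mode is `start`. It has rate $\mu$ and leads to the mode of the first edge of the prefix. Mode $e$ has the following events.

| Letter | Rate | Target mode |
|---|---|---|
| tick $\mathsf a$ | $\theta_e\lambda$ | $e$ |
| tick $\mathsf b$ | $(1-\theta_e)\lambda$ | $e$ |
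| `next`, one for each edge $e'$ that can follow $e$ in the graph | $1/(m\lambda)$ | $e'$ |
| `end` | $1/\lambda$ | initial mode |

The letter of a tick also records $i_e$ and whether $e$ is final. So the alphabet depends only on $r$. All exit rates are at most $\lambda+2$, which proves (1).

A *round* extends from an entry into the initial mode to the following `end`. A *stage* extends from a `start` or `next` to the following event that is not a tick.

**The DTA.** Acceptance and rejection are permanent. Until one of them happens, $\mathcal A_r$ behaves as follows.

- On `end`, it abandons its current activity and resets $z$.
- On `start`, it rejects if $z>1$. Otherwise it initializes all registers to 1.
- In a stage in mode $e$, it waits for the first tick at which it is at rest. It reads $i=i_e$ from that tick, multiplies $g_i$ by $2\theta$, and tests whether $1<g_i<2$. If the test succeeds and $e$ is final, it accepts. If the test succeeds and $e$ is not final, it idles until the stage is over.
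- If the test fails, an abort occurs, or `next` arrives before the test has been made, it does nothing until `end`.

The rounds of the CTMC are independent and identically distributed. A round rejects with probability $e^{-\mu}$. Let $p$ be the probability that it accepts, given that it does not reject. Then
$$\Pr(\mathcal C\models\mathcal A_r)=\frac{(1-e^{-\mu})p}{(1-e^{-\mu})p+e^{-\mu}}. \tag{3}$$

**Good rounds.** Measure time from `start`. We can generate the rest of the round from two independent sources. The first is the sequence of stages with their durations. The second is a Poisson process of rate $\lambda$ whose points carry independent uniform marks in $[0,1]$. A point is labelled $\mathsf a$ if its mark is below $\theta_e$, where $e$ is the current mode.

For each fixed $e$, comparing *all* marks with $\theta_e$ gives a $(\lambda,\theta_e)$-stream. Call the round *good* if all these streams are regular, there are at most $J$ stages, and `end` occurs by time $H-6\lambda$.

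Each stage is the last with probability at least $1/2$, and the time until `end` is exponential with mean $\lambda$. By Lemma 3.2, a round fails to be good with probability
$$\beta\le m\,e^{-\lambda^{1/5}}+2^{-J}+e^{6-\lambda^{1/4}}\le2^{1-J}\le e^{-\mu}/3. \tag{4}$$

Consider a good round. When a multiplication starts in mode $e$, all running laps are idle and so ignore labels. Until that stage is over, the DTA therefore behaves exactly as it would on the regular $(\lambda,\theta_e)$-stream, and Lemma 3.5 is applicable. Between multiplications all laps are idle, and Lemma 3.4(b) applies.

We claim that if the DTA makes the test of the $j$-th stage, then
$$\log_2g_i=v_i/B+O(j\delta)\qquad(1\le i\le r), \tag{5}$$
where $v_i$ is the sum of the weights proposed so far for counter $i$. We also claim that this test succeeds exactly if the $j$-th update is legal.

We argue by induction on $j$. All earlier tests succeeded, so the earlier updates were legal, and now $v_i/B\in(-1,2)$. Moreover $j\delta\le J\delta=1/J$. Hence the registers lie in $[1/3,5]$, where an additive error $O(\delta)$ changes the logarithm by $O(\delta)$. The idling, the multiplication and the rounding of $\theta_e$ each cause one such error. This proves (5).

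The updated $v_i$ is odd and $B$ is even. So $v_i/B$ has distance at least $1/B$ from both 0 and 1. The error in (5) and the tolerance $2\delta$ of the test are $O(1/J)=O(1/(KB))$. For large $K$ the test is therefore correct, which completes the induction. Lemma 3.5 also shows that a stage of length at least $7\lambda$ leaves enough time for the test.

**The two cases.** If there is no successful run, no good round accepts. Then $p\le\beta$, and (3) and (4) give $\Pr(\mathcal C\models\mathcal A_r)\le\beta e^{\mu}\le1/3$.

Suppose there is a successful run with at most $T$ edges. A stage lasts at least $7\lambda$ with probability at least $e^{-14}$. Independently, it is followed by any prescribed successor edge with probability at least $1/(2m)$. So the first stages follow the run, and are all long enough, with probability at least
$$\bigl(e^{-14}/(2m)\bigr)^T\ge e^{-15mT}=e^3e^{-\mu}.$$
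A good round of this kind accepts. Thus $p\ge e^3e^{-\mu}-\beta\ge19e^{-\mu}$, and (3) is at least $2/3$. ∎

The correct run may be proposed with only doubly exponentially small probability. The reduction works because an arithmetic error is less likely still, and the probability of rejection lies between the two.

**Theorem 4.2.** For the three-clock DTA $\mathcal A_1$, the problem $\mathrm{Gap}(\mathcal A_1)$ is PSPACE-hard.

*Proof.* Reachability in bounded one-counter automata with binary constants is PSPACE-complete [FJ15]. These automata have guards, which can be removed, as noted there. To check $v\ge c$, subtract $c$ and add it back. To check $v\le c$, add $b-c$ and subtract it again. The target value is checked in the same way.

Hence the existence of a successful run is PSPACE-hard for $r=1$. A shortest successful run has at most $T$ edges, where $T$ is $b+1$ times the number of vertices. Apply Proposition 4.1. ∎

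**Theorem 4.3.** Assume ETH. There is $\varepsilon>0$ such that, for every $k\ge3$, the problem $\mathrm{Gap}(\mathcal A_{k-2})$ has no deterministic algorithm with running time $\mathrm{poly}(\|\mathcal C\|)\cdot\lambda_{\mathcal C}^{\varepsilon k}$. The polynomial may depend on $k$.

*Proof.* Let $r=k-2$, and take a 3-CNF formula with $m$ clauses. Split the clauses into $r$ groups of size at most $h=\lceil m/r\rceil$, and put $b=8^h$. Counter $i$ has one base-8 digit for each clause of group $i$.

Build an acyclic system with three parts.

1. For each variable, choose a truth value. For every occurrence of the literal made true, add 1 to the digit of its clause.
2. For each clause, add 0, 1 or 2 to its digit.
3. Check that all digits equal 3. To do so, subtract the required value from each counter and then add $b$. The last edge is final.

In the first two parts no digit exceeds 5, so there are no carries. A successful run therefore exists exactly if the formula is satisfiable. The system has $O(m+r)$ edges, and this also bounds the length of its runs.

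Proposition 4.1 gives a CTMC of size $\mathrm{poly}(m)$ with $\lambda_{\mathcal C}\le\mathrm{poly}(m)\,2^{24m/r}$. Since $k\le3r$, the supposed algorithm decides satisfiability in time $\mathrm{poly}(m)\,2^{72\varepsilon m}$. For small $\varepsilon$, independent of $k$, this contradicts ETH. ∎

### 4.2. Two-state CTMCs

Let $\mathcal C_{\lambda,\theta}$ have two states, labelled $\mathsf a$ and $\mathsf b$, both with exit rate $\lambda$. Its initial distribution and both rows of its transition matrix are $(\theta,1-\theta)$. It generates a $(\lambda,\theta)$-stream.

**Theorem 4.4.** There is a DTA $\mathcal B$, with four clocks and only the constant 1, such that $\mathrm{Gap}(\mathcal B)$ restricted to the chains $\mathcal C_{\lambda,\theta}$ is PSPACE-hard and cannot be solved in deterministic space $o(\|\mathcal C\|)$.

*Proof.* Choose a language in deterministic linear space that is PSPACE-hard and not decidable in sublinear space. The disjoint union of QBF and a language from the space hierarchy theorem will do.

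After a fixed block encoding of the input, this language is decided by a one-tape machine with tape alphabet $\{0,1\}$ and blank 0. On inputs of length $n$, the machine uses at most $h=\Theta(n)$ cells and at most $T=2^{\Theta(n)}$ steps. We take $T$ to be a power of two.

Encode an infinite bit sequence $s$ by
$$\langle s\rangle=\sum_{j\ge1}(2s_j+1)4^{-j}\in[1/3,1].$$
To *push* a bit $c$, add $2c+1$ and multiply by $1/4$. To *pop*, multiply by 4. The result lies in $[4/3,2]$ if $s_1=0$, and in $[10/3,4]$ if $s_1=1$. Test whether it exceeds 3, and subtract 3 or 1 accordingly. In exact arithmetic all values lie in $[1/3,4]$, and every test has margin at least $1/3$.

The DTA $\mathcal B$ has two registers. It first multiplies $g_1$ by $\theta$ and $g_2$ by $1/3$. It then treats $g_1$ as the tape from the head rightwards, and $g_2$ as the tape to the left of the head. It simulates each step of the machine with at most four pushes and pops, and accepts or rejects as the machine does. It also rejects on an abort.

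Given an encoded input $u$, put
$$\theta=\langle u000\cdots\rangle,\qquad\lambda=(KT4^h)^4,$$
where $K$ is a large constant power of two. The chain $\mathcal C_{\lambda,\theta}$ has size $\Theta(n)$ and is computable in logarithmic space.

Suppose that the stream is regular. We show by induction on the instructions that both registers stay within $1/10$ of their exact values. As long as this holds, the tests are correct and the values are in the range required by Lemma 3.5. There are at most $4T+2$ multiplications, and $6\lambda(4T+2)\le H$, so the time condition of that lemma holds too.

Each multiplication introduces an error $O(\delta)$ in each register. Such an error is later multiplied by 4 at each pop of that register, and by $1/4$ at each push. The two initial factors are at most 1. In any period, the pops of a register outnumber its pushes by at most $h+2$, because the head stays within $h$ cells. The total error is therefore
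$$O(T4^h\delta)=O(1/K)<1/10.$$
This completes the induction.

By Lemma 3.2, $\mathcal B$ gives the machine's answer with probability at least $1-\exp(-\lambda^{1/5})$. Both claims follow, since the reduction uses logarithmic space and has linear output size. ∎

**Remark 4.5.** The lower bounds also hold for the Muller acceptance of [CHKM11], since reaching an accepting sink is a Muller condition. By a change of time unit, one can also keep all exit rates at most 1 and replace the constant 1 of the DTA by a single constant written in binary.

## 5. Upper Bounds for Fixed DTA Specifications

We now show that the preceding bounds are tight, and then treat the single-clock case.

### 5.1. Arbitrarily many clocks

**Theorem 5.1.** Fix a DTA $\mathcal A$ with $k\ge1$ clocks and finite acceptance. Given $\mathcal C$ and $\kappa\ge1$, one can approximate $\Pr(\mathcal C\models\mathcal A)$ within $2^{-\kappa}$ in time $O\bigl((\|\mathcal C\|\lambda_{\mathcal C}\kappa)^{ck}\bigr)$, where $c$ is an absolute constant. One can also do so in space polynomial in $\|\mathcal C\|$ and $\kappa$. In particular, the problems in Theorems 4.2 and 4.4 are PSPACE-complete.

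The proof discounts the integral equation of [CHKM11], shows that its solution is close to a piecewise polynomial, and finds such a polynomial by least squares.

Write $n=\|\mathcal C\|$ and $\lambda=\lambda_{\mathcal C}$. Let the integer $M\ge1$ bound the constants of $\mathcal A$. Constant factors may now depend on $\mathcal A$.

Uniformize $\mathcal C$: ticks arrive at rate $\lambda$, and a tick in state $s$ is a jump with probability $E(s)/\lambda$ and has no effect otherwise. Take the product with $\mathcal A$, adding a rejecting sink. Let $p(\ell,\eta;\ell',X)$ be the probability that a tick in product location $\ell$, at clock valuation $\eta$, leads to $\ell'$ and resets the set $X$. Put $p=0$ for accepting $\ell$. All nonzero values of $p$ are at least some $p_{\min}=2^{-O(n)}$.

All functions below are bounded and do not depend on a clock once it exceeds $M$. Define
$$(\mathcal IF)(\eta)=\int_0^\infty\lambda e^{-\lambda\tau}F(\eta+\tau)\,d\tau,$$
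and let $(\mathcal KV)(\ell,\cdot)=\mathcal IW$, where
$$W(\eta)=\sum_{\ell',X}p(\ell,\eta;\ell',X)\,V(\ell',\eta[X:=0]). \tag{6}$$
Let $\chi$ be the indicator of the accepting locations, and let $\nu\le\infty$ be the number of ticks until acceptance. For $0<\gamma<1$, the function $V^\gamma=\mathbb E[(1-\gamma)^\nu]$ of the starting state solves
$$V=\chi+(1-\gamma)\mathcal KV.$$
It is the uniform limit of the iterates $V_0=\chi$ and $V_{m+1}=\chi+(1-\gamma)\mathcal KV_m$. It differs from the acceptance probability by at most $\gamma\,\mathbb E[\nu\mathbf 1_{\nu<\infty}]$.

The first lemma bounds this expectation. It is a recurrence estimate of the kind used in [BKK+11].

**Lemma 5.2.** From every state, $\mathbb E[\nu\mathbf 1_{\nu<\infty}]\le2^{O(\lambda n^2)}$.

*Proof.* Let $L=O(n)$ be the number of pairs of a location and a clock region [AD94]. Let $G_j$ be the set of states from which acceptance within $j$ ticks has positive probability. Valuations in the same region spend positive time in the same regions as time passes. By induction, each $G_j$ is therefore a union of such pairs. The sets increase, and $G_j$ determines $G_{j+1}$. So acceptance has probability zero outside $G_L$.

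Call a state *fresh* if every clock is 0 or exceeds $M$. Start from a fresh state of $G_L$ at time $t_0=0$, and condition on the tick times $t_1<\dots<t_L$. The conditional probability of acceptance within $L$ ticks is 0 or at least $p_{\min}^L$. Outside a null set, it depends only on the numbers $\min(\lfloor t_j-t_i\rfloor,M)$ for $i<j$.

It is positive for some tuple with no integer differences. Shortening long delays by integers, we may assume that all delays are below $M+1$. The tuples with the same integer parts and the same order of fractional parts form a simplex of volume $1/L!$. On this simplex the density of the tick times is at least $e^{-\lambda(M+1)L}$. Thus acceptance within $L$ ticks has probability at least
$$q=p_{\min}^L\,e^{-\lambda(M+1)L}/L!.$$

From any state, the next delay exceeds $M$ with probability $e^{-\lambda M}$, and it then leads to a fresh state. So within $L+1$ ticks the process accepts or leaves $G_L$ with probability at least $qe^{-\lambda M}$. It follows that $\Pr[j(L+1)<\nu<\infty]\le(1-qe^{-\lambda M})^j$. Summing over $j$ gives the bound $(L+1)e^{\lambda M}/q$. ∎

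A *cell* is a connected component of $(0,\infty)^k$ after removing the hyperplanes $\eta_x=c$ and $\eta_x-\eta_{x'}=c$, for all integers $c$. For a direction $v\in\mathbb R^k$, let $\|v\|$ be the diameter of the set $\{0\}\cup\{v_x: x\text{ a clock}\}$. We choose this norm because neither $v\mapsto v[X:=0]$ nor $v\mapsto v-v_x\mathbf 1$ increases it.

**Lemma 5.3.** Each $V_m$ is continuous and agrees with a smooth function on the closure of each cell. With $R=4kM\lambda(1+\lambda M)$, on every cell
$$|\partial_{v_j}\cdots\partial_{v_1}V_m|\le j!\,R^j\qquad\text{whenever }\|v_1\|,\dots,\|v_j\|\le1.$$

*Proof.* Continuity follows by induction on $m$ and dominated convergence. Let $W$ be given by (6) for $V=V_m$. A reset maps a cell into the closure of a cell, so $W$ is smooth on each cell if $V_m$ is. As $\eta$ ranges over a cell, the ray $\eta+\tau$ passes through a fixed sequence of cells, with crossing times of the form $c-\eta_x$. Hence $\mathcal IW$ is smooth on each cell too.

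For such a piecewise smooth function $F$, Leibniz's rule gives $\partial_v\mathcal IF=\mathcal I\partial_vF+\mathcal J_vF$, where
$$(\mathcal J_vF)(\eta)=\sum_x\ \sum_{\eta_x<c\le M}v_x\,\lambda e^{-\lambda(c-\eta_x)}\,[F]_{x,c}\bigl(\eta+(c-\eta_x)\mathbf 1\bigr).$$
Here $[F]_{x,c}$ is the smooth piece of $F$ after the crossing minus the piece before it. Iterating,
$$\partial_{v_j}\cdots\partial_{v_1}\mathcal IW=\mathcal I\,\partial_{v_j}\cdots\partial_{v_1}W+\sum_{i=1}^j\partial_{v_j}\cdots\partial_{v_{i+1}}\mathcal J_{v_i}\partial_{v_{i-1}}\cdots\partial_{v_1}W. \tag{7}$$

We prove the bound by induction on $j$, for all $m$ at once. The case $j=0$ is clear. Since resets do not increase the norm, the bounds of order below $j$ hold for $W$ as well.

Each $\mathcal J$ has at most $kM$ summands. A derivative that falls on the exponential contributes a factor of at most $\lambda$. One that falls on the bracket becomes a derivative in a direction $v-v_x\mathbf 1$, of norm at most 1. So the sum in (7) is bounded by
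$$jkM\lambda\sum_{a=0}^{j-1}\binom{j-1}{a}\lambda^a\cdot2(j-1-a)!\,R^{j-1-a}\ \le\ 4kM\lambda\,j!\,R^{j-1}=:A.$$

For the remaining term, we prove the following by induction on $m$. If $t\ge0$ and $\eta_x+t\ge M$ for all clocks $x$ in the support of $v_1$, then
$$|\partial_{v_j}\cdots\partial_{v_1}V_m(\ell,\eta)|\le A(1+\lambda t).$$
It suffices to treat interior points, since the bound extends to closures of cells by continuity. The case $m=0$ is trivial.

In the first term of (7), the integrand vanishes for $\tau>t$, because all clocks in the support of $v_1$ then exceed $M$. For $\tau\le t$ the induction hypothesis applies with $t-\tau$, since a reset only shrinks the support. So that term is at most
$$A\int_0^t\lambda e^{-\lambda\tau}\bigl(1+\lambda(t-\tau)\bigr)\,d\tau=A\lambda t.$$
This completes the inner induction. Taking $t=M$ gives $A(1+\lambda M)=j!\,R^j$. ∎

*Proof of Theorem 5.1.* By Lemma 5.2, we can choose a power of two $\gamma=2^{-O(\lambda n^2+\kappa)}$ such that $V^\gamma$ is within $2^{-\kappa-1}$ of the acceptance probability. Let $D$ be an integer with $2^{-D}\le\gamma/2$, to be fixed below.

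**Polynomial approximation.** Consider the clock regions for the constants $0,\frac1{2R},\frac2{2R},\dots,M$, and call them *fine*. There are $N=O(n\lambda^{2k})$ pairs of a location and a fine region. After the clocks above $M$ are set to $M$, a fine region is a simplex of diameter at most $1/(2R)$ in the closure of a cell.

Let $\mathcal P_D$ be the space of functions that are polynomials of degree below $D$ on each of these $N$ simplices. By Lemma 5.3 and Taylor's theorem, each $V_m$ is within $2^{-D}$ of $\mathcal P_D$. Hence some $U_0\in\mathcal P_D$ satisfies $\|U_0-V^\gamma\|_\infty\le2^{1-D}$.

In $\mathcal K$, the integrand $W(\eta+\tau)$ is constant for $\tau>M$, and this range has weight $e^{-\lambda M}$. Replace that weight by a rational approximation. On $[0,M]$, replace the density by a Taylor polynomial of degree $O(D+\lambda)$. This gives an operator $\widetilde{\mathcal K}$ with $\|\widetilde{\mathcal K}-\mathcal K\|_\infty\le2^{-D}$. The crossing times are affine on each fine region. So $\widetilde{\mathcal K}$ maps $\mathcal P_D$ into $\mathcal P_d$ by a rational matrix, where $D\le d=O(D+\lambda)$.

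**Least squares.** Define $\mathrm{Res}(U)=U-\chi-(1-\gamma)\widetilde{\mathcal K}U$. Since $\|(1-\gamma)\widetilde{\mathcal K}\|_\infty\le1-\gamma/2$,
$$\|U-U'\|_\infty\le\frac2\gamma\,\|\mathrm{Res}(U)-\mathrm{Res}(U')\|_\infty. \tag{8}$$
Moreover $\|\mathrm{Res}(V^\gamma)\|_\infty\le2^{-D}$, and therefore $\|\mathrm{Res}(U_0)\|_\infty\le5\cdot2^{-D}$.

Let $U^*\in\mathcal P_D$ minimize the sum, over the $N$ simplices, of the mean square of $\mathrm{Res}(U)$. By (8), the linear part of $\mathrm{Res}$ is injective. So $U^*$ is the solution of a nonsingular rational linear system.

On a simplex of dimension at most $k$, the maximum modulus of a polynomial of degree at most $d$ is at most $2(2d)^k$ times its root mean square. To see this, apply Markov's inequality for derivatives on the segments from a point of maximum modulus. The polynomial keeps at least half that modulus on the copy of the simplex shrunk towards this point by the factor $1/(4d^2)$.

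Comparing $U^*$ with $U_0$ now gives $\|\mathrm{Res}(U^*)\|_\infty\le10(2d)^k\sqrt N\,2^{-D}$. By (8),
$$\|U^*-V^\gamma\|_\infty\le22(2d)^k\sqrt N\,2^{-D}/\gamma.$$
Some $D=O(\lambda n^2+\kappa)$ makes this at most $2^{-\kappa-1}$. We output the value of $U^*$ at the zero valuation, averaged over the initial distribution.

**Cost.** The linear system has $O(ND^k)$ unknowns and total bit size $(n\lambda\kappa)^{O(k)}$. Its entries are obtained by expanding and integrating polynomials in at most $k+1$ variables. This gives the time bound.

The computation consists of a constant number of rounds of iterated sums, iterated products and determinants, over the rationals and over polynomials in a fixed number of variables. These operations are in uniform NC [BCP83], so they need only space polylogarithmic in the size of the system [Bor77]. Since $\log\lambda=O(n)$, this is polynomial space. ∎

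In particular, every fixed DTA can be checked in polynomial time on CTMCs whose exit rates are polynomially bounded. The large rates in Theorems 4.2 and 4.4 are thus necessary unless P = PSPACE.

### 5.2. Single-clock DTA specifications

For one clock, the factor $\lambda$ in the bound of [CHKM11] can be replaced by a power of $\log\lambda$. It suffices to combine their reduction with known subtraction-free algorithms [XY13, GTH85].

**Proposition 5.4.** For a single-clock DTA $\mathcal A$ with finite acceptance, $\Pr(\mathcal C\models\mathcal A)$ can be approximated within $2^{-\kappa}$ in time polynomial in $\kappa$ and the binary sizes of $\mathcal C$ and $\mathcal A$.

*Proof.* Observe the product when the clock is reset, when it passes a constant of $\mathcal A$, and at every jump beyond the largest constant. As in [CHKM11, Section 4.2], the desired value is a reachability probability in the resulting discrete-time chain, which has polynomial size. Its transition probabilities are rational or are entries of matrices $e^{Qt}$. Here $Q$ is a rational generator with exit rates at most $\lambda=\lambda_{\mathcal C}$, and $t$ is a difference of consecutive constants.

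Compute with nonnegative floating-point numbers that have $b$-bit mantissas and exponents in binary. Zeros are represented exactly. Measure the error of $\tilde x$ as $|\ln(\tilde x/x)|$. The error of a sum is at most the largest error of its terms. The errors of products and quotients add, and each rounding costs $O(2^{-b})$.

Put $j=\lceil\log_2\lambda t\rceil$ and $h=t/2^j$, so that $1/2<\lambda h\le1$. The series
$$e^{Qh}=e^{-\lambda h}\sum_i\frac{(\lambda h)^i}{i!}(I+Q/\lambda)^i$$
has nonnegative terms. A nonzero entry receives a contribution from a simple path, so it is at least $2^{-\mathrm{poly}}$. Polynomially many terms therefore give error $2^{-b}$. Squaring $j$ times yields $e^{Qt}$, and each squaring doubles the error, apart from rounding.

Make the accepting states absorbing, and merge the states that cannot reach them into one absorbing state. Add a new source state for the initial distribution. Eliminate every other state $v$ in turn by
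$$P(u,w):=P(u,w)+\frac{P(u,v)P(v,w)}{\sum_{w'\ne v}P(v,w')}.$$
The denominator is positive because $v$ can reach an accepting state. Apart from rounding, each elimination at most triples the error. It multiplies the largest exponent by at most a constant. So the final error is $2^{\mathrm{poly}-b}$, and the exponents have polynomially many bits. It suffices to take $b=\kappa+\mathrm{poly}$. ∎

## 6. Conclusion

Fixing the specification makes the qualitative verification of CTMCs against DTA easy, but not the quantitative one. With rates in binary, approximation takes polynomial time for one clock and is PSPACE-complete for a particular DTA with three. With four clocks, two states in the CTMC are enough. Under ETH, the worst-case dependence on the largest exit rate for $k\ge3$ clocks is $\lambda^{\Theta(k)}$.

The case of a fixed two-clock DTA remains open. Two clocks can hold a register, but our multiplication needs a third. We also do not know whether three clocks give PSPACE-hardness on CTMCs with a bounded number of states.
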